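\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\expit}{expit}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\KL}{KL}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}

\title{A Sharp Computational Barrier for Panel Count Regression with Time-varying Covariates under the Exponential Time Hypothesis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Likelihood theory for the proportional rates model describes how accurately panel counts determine covariate effects, but not whether an accurate estimate can be computed. We find the sample size that computation requires, up to constant factors, in the worst case over covariate designs and under the randomized exponential time hypothesis. Suppose that visits are separated and independent of the events and covariates, and that $p$ bounded, well-conditioned covariates are constant on $M$ periods shared by all subjects. Let $q_M$ be the squared error of the best $M$-point quantization of the visit times, with one point at the origin. We give a polynomial-time estimator that is accurate once $n\gg p/q_M$, without a Poisson assumption or knowledge of the visit law. Conversely, if the visit law can be simulated, $n$ and $M$ are $2^{o(p)}$, and $n$ is below a small multiple of $p/q_M$, then no algorithm running in time $2^{o(p)}$ improves appreciably on the estimate zero. This holds on correctly specified Poisson designs for which order $p\log p$ subjects suffice statistically. The threshold is $pM^2$ when the visits have a density bounded below on an interval. With $J$ fixed visits, order $p$ subjects suffice if $M\le J$, and no subexponential number suffices if $M=J+1$. Without any complexity assumption, we also give a one-covariate model in which the EM algorithm with exact M-steps, started at zero, has the wrong sign at every iteration in large samples.
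\end{abstract}

\section{Introduction}

A recurrent event process that is inspected only at visits yields panel count data. Let $N(t)$ count the events up to time $t$, and let $\bX(t)\in\mathbb{R}^p$ be a vector of external covariates. The proportional rates model \cite{Lin} then takes the form
\begin{equation}\label{eq:model}
E[N(t)\mid \bX(\cdot)]=\int_0^t \exp\{\bb^\top\bX(s)\}\,d\Lambda(s),
\end{equation}
with $\Lambda$ unspecified. If the event times are recorded, $\bb$ is estimated by maximizing a concave log partial likelihood. With panel counts the log-likelihood contains logarithms of integrals such as \eqref{eq:model}, and concavity in $\bb$ can fail as soon as $\bX$ moves between two visits.

Wellner and Zhang \cite{WZ} developed the likelihood theory for time-invariant covariates. EM algorithms for time-varying covariates were given by Zeng, Mao and Lin \cite{ZML} for interval-censored failure times and by Zeng and Lin \cite{ZL} for panel counts. Sun, Guo, Li, Tu and Sun \cite{Sun} apply this approach to the rates model. For fixed $p$, their theorems state that the maximizer of the Poisson likelihood is asymptotically normal without the Poisson assumption and efficient with it. Two details of their paper prompt our question. Their Condition (E1), that covariates are constant between visits, serves only to simplify variance estimation. Their simulations move away from (E1) by increasing the number $M$ of pieces of a step covariate. We ask how far from (E1) one can go before the accuracy promised by likelihood theory is out of reach of every feasible algorithm.

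The closest results we know are in learning theory. Brutzkus and Globerson \cite{BG} proved that it is NP-hard to fit an average of ReLU units with shared weights, a function of the same shape as \eqref{eq:model}. Fotakis et al.\ \cite{FKKT} showed that statistical query algorithms can be run on coarsened labels at polynomial overhead if the coarsening preserves total variation distances. They also showed that fitting a Gaussian mean from nonconvex coarsenings is NP-hard; the convex case is settled in \cite{KMZZZ}. These hardness results concern inverse polynomial accuracy and do not locate a sample size at which hardness ends. Statistical--computational gaps under worst-case assumptions are known for sparse regression with ill-conditioned designs \cite{ZWJ} and for PAC learning \cite{BKST}. We know of no such result for panel count or interval-censored regression.

The answer depends on the visit law through a single number, its $M$-point quantization error $q_M$. We assume throughout that visits are separated and independent of the events and covariates. Our results are the following.

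(i) For bounded, well-conditioned covariates that are constant on $M$ common periods, a polynomial-time estimator has mean squared error $O\{p/(nq_M)\}$ per coefficient. If each subject has their own $M$ periods, the bound holds with $q_{2M-1}$.

(ii) There is a family of Poisson designs of this kind for which order $p\log p$ subjects determine every coefficient, whatever $M$ and the visit law. In these designs, panel observation loses only a constant fraction of the efficient information.

(iii) Assume the randomized exponential time hypothesis, a visit law that can be simulated, and $n,M\le 2^{o(p)}$. If $nq_M\le cp$, then every algorithm running in time $2^{o(p)}$ has, for infinitely many $p$, worst-case risk on this family nearly as large as that of the estimate zero. Thus the sample size $p/q_M$ in (i) is sharp, even on designs that are statistically easy.

(iv) Under the same hypothesis, the likelihood cannot be approximately maximized in subexponential time, even for data drawn from the model. Unconditionally, the EM algorithm of \cite{Sun} with exact M-steps can be trapped at the wrong sign when $p=1$ and $M=6$.

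Section~\ref{sec:method} defines $q_M$ and the estimator, and Section~\ref{sec:theory} states (i)--(iii). Section~\ref{sec:mle} treats maximum likelihood, Section~\ref{sec:app} evaluates the threshold for three visit schedules, and Section~\ref{sec:disc} discusses the scope of the results. All proofs are in the Appendix.

\section{Estimation Methodology}\label{sec:method}

We take the study period to be $[0,1]$ and consider $n\ge2$ independent, identically distributed subjects. Subject $i$ has visit times $\bT_i=(T_{i1},\dots,T_{iJ_i})$, with $T_{i0}=0$, and a finite set $\cU_i\subset(0,1)$ of update times. The path $\bX_i$ is constant on each of the left-open, right-closed cells into which $\cU_i$ cuts $(0,1]$. We observe $\bX_i$, $\cU_i$, $\bT_i$ and the counts $\Delta N_{ij}=N_i(T_{ij})-N_i(T_{i(j-1)})$. For $\bt=(\bb,\Lambda)$, the Poisson log-likelihood is
\[
\ell_n(\bt)=\sum_{i,j}\{\Delta N_{ij}\log D_{ij}(\bt)-D_{ij}(\bt)\},\qquad
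D_{ij}(\bt)=\int_{(T_{i(j-1)},T_{ij}]}e^{\bb^\top\bX_i(t)}\,d\Lambda(t).
\]
The true value is $\bt_0=(\bb_0,\Lambda_0)$. We drop the index $i$ for a generic subject.

Let $\mu(\cdot)=E\sum_j I(T_j\in\cdot)$ be the visit measure, and put
\[
q(\cC)=\int\dist(t,\cC)^2\,d\mu(t),\qquad
q_M=\min\{q(\cC):0\in\cC\subset[0,1],\ |\cC|\le M\}.
\]
This is the quadratic quantization error of $\mu$ \cite{GL}, with one centre fixed at the origin, where $N$ is known to vanish.

The estimator uses only the variation of visit times within cells on which the covariate is constant. On such a cell, the slope of the cumulative count against the visit time is proportional to $e^{\bb^\top\bX}$. For a partition $\cP$ of $(0,1]$ into intervals and a finite measure $\nu$, define
\[
\psi_{\cP,\nu}(t)=
\begin{cases}
t,& t\text{ in the first cell},\\
t-\nu(\Gamma)^{-1}\int_\Gamma s\,d\nu(s),& t\text{ in any other cell }\Gamma,
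\end{cases}
\qquad V(\cP,\nu)=\int\psi_{\cP,\nu}^2\,d\nu,
\]
with $\psi_{\cP,\nu}=0$ on cells of measure zero. If $\cP$ has at most $M$ cells, then $V(\cP,\mu)\ge q_M$.

We remove $\Lambda$ by matching each subject to a control, as in nested case-control sampling \cite{GoL}. Let $m=\lfloor n/2\rfloor$. For $i\le m$, let $\bZ_i=\bX_i-\bX_{m+i}$ and let $\cP_i$ be the partition cut by $\cU_i\cup\cU_{m+i}$. Put
\[
\hat\mu_i=\frac1{n-i+1}\sum_{l=i}^n\sum_j\delta_{T_{lj}},\qquad
\psi_i=\psi_{\cP_i,\hat\mu_i},\qquad V_i=V(\cP_i,\hat\mu_i),\qquad W_i=1+\sum_{l\le i}V_l,
\]
and
\[
g_i(\bb)=\sum_j\psi_i(T_{ij})\,N_i(T_{ij})\,F\{\bb,\bZ_i(T_{ij})\},\qquad F(\bb,z)=\frac{z}{1+e^{\bb^\top z}}.
\]
Starting from $\bb^{(0)}=0$, we make one pass of projected stochastic approximation \cite{NJLS}:
\begin{equation}\label{eq:sa}
\bb^{(i)}=\Pi\Big\{\bb^{(i-1)}+\frac{g_i(\bb^{(i-1)})}{\alpha W_i}\Big\},\qquad \alpha=\frac{e^{-3K^2}}{2K^2p}.
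\end{equation}
Here $\Pi$ is the projection onto $[-K,K]^p$, and $K$ is the bound in the conditions below. The estimator is $\tilde\bb=\bb^{(m)}$. The number of arithmetic operations is polynomial in $n$, $p$ and the number of update times.

\section{Sample Size Theory}\label{sec:theory}

The following conditions involve constants $s_0\in(0,1]$ and $K\ge1$. Everything else, including the visit law, may change with $p$. Unless stated otherwise, the constants $c$, $C$ and those implied by $\lesssim$ depend only on $s_0$ and $K$.

\begin{enumerate}[label=(A\arabic*)]
\item The visit vector is independent of $(N,\bX,\cU)$. Also $J\ge1$, $T_J\le1$ and $T_j-T_{j-1}\ge s_0$ for all $j$.
\item Model \eqref{eq:model} holds conditionally on $(\bX,\cU)$, with $\bb_0\in[-K,K]^p$. The function $\Lambda_0$ has a density between $1/K$ and $K$, and $E[N(1)^2\mid\bX,\cU]\le K$.
\item For all $t$, $\|\bX(t)\|_1\le K$ and $\mathrm{Cov}\{\bX(t)\mid\cU\}\succeq I_p/(Kp)$.
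\item The update times of two independent subjects satisfy $|\cU\cup\cU'|\le M-1$.
\end{enumerate}

Condition (A1) implies $J\le1/s_0$. Condition (A2) leaves the within-subject dependence unspecified. In (A3), the order $1/p$ is the largest that the bound on $\bX$ permits. Condition (A4) holds if all subjects share $M$ periods, or if each has at most $(M+1)/2$ periods of their own.

\begin{theorem}[Upper bound]\label{thm:upper}
Under (A1)--(A4), $\;p^{-1}E\|\tilde\bb-\bb_0\|_2^2\le Cp/(nq_M)$.
\end{theorem}

We now construct the designs for the lower bound. Fix one of two patterns $z=(z_1,\dots,z_L)$, with its effect size $b>0$:
\[
\text{(P2)}\quad z=(1,-1),\ \ b=\log2;\qquad\quad
\text{(P6)}\quad z=(2,-1,-1,-1,-1,-1),\ \ \cosh b=5/2.
\]
Let $f(u)=L^{-1}\sum_l\cosh(uz_l)$. Both patterns have $\sum_l\sinh(bz_l)=0$, so
\begin{equation}\label{eq:balance}
L^{-1}\sum_le^{bz_l}=L^{-1}\sum_le^{-bz_l}=f(b).
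\end{equation}
A count over a full cycle of the pattern therefore does not distinguish the effect $b$ from $-b$.

Take centres $\cC=\{0=c_0<\dots<c_k\le1\}$ with $1\le k\le M-1$. Cut each $(c_{r-1},c_r]$ into $L$ equal parts, labelled $1,\dots,L$ for odd $r$ and $L,\dots,1$ for even $r$. Continue the last label beyond $c_k$, and let $\kappa(t)$ be the label at $t$. The function $\kappa$ has at most $M$ pieces under (P2) and at most $5M-4$ under (P6).

Let $A$ be a $p\times p$ integer matrix with rows $a_l^\top$, whose rows and columns have $\ell_1$ norm at most 6. Let $\sigma\in\{\pm1\}^p$ be such that $x=\sigma$ is the only solution of $Ax=A\sigma$ in $\{\pm1\}^p$. The \emph{switching design} $(\cC,A,\sigma)$ has $\bb_0=b\sigma$ and $\Lambda_0(t)=t$, and $N$ is a Poisson process given $\bX$. For each subject, draw $l\in\{1,\dots,p\}$, $\varepsilon\in\{\pm1\}$ and $s\in\{1,\dots,L\}$ uniformly and independently. Then assign one of three arms with probability $1/3$ each:
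\[
\text{reference: }\bX\equiv0;\qquad
\text{constant: }\bX\equiv\varepsilon a_l;\qquad
\text{switching: }\bX(t)=\varepsilon z_{\kappa(t)+s}\,\mathbf e_l .
\]
Indices of $z$ are taken modulo $L$, and $\mathbf e_l$ is the $l$th unit vector. Let $\cD_{p,M}$ be the family of these designs for the chosen pattern and a given visit law satisfying (A1).

The covariates are centred, and
\[
E[\bX(t)\bX(t')^\top]=\frac{A^\top A+\rho(t,t')I_p}{3p},\qquad \rho(t,t')=L^{-1}\sum_sz_{\kappa(t)+s}z_{\kappa(t')+s}.
\]
Since $\rho(t,t)\ge1$, Conditions (A2) and (A3) hold with an absolute constant $K$. Under (P2), Condition (A4) holds with the same $M$, which gives the exact match with Theorem~\ref{thm:upper}.

Pattern (P6) is included because Condition (C10) of \cite{Sun} requires centred covariates to have nonnegative autocovariances. Under (P6), $\rho$ takes only the values $3/2$ and $0$. These designs therefore satisfy Conditions (C1)--(C10) of \cite{Sun} whenever the visit law satisfies the ones that concern it.\footnote{We read their (C7) as finiteness of an expectation. We read (C9) as a lower bound on the absolutely continuous part of $\mu$, because (C3) requires an atom.} The theorems on $\cD_{p,M}$ hold for either pattern.

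To state that these designs are statistically easy, define $\mathcal I$ and $\mathcal I^{\rm exact}$ by
\begin{align*}
u^\top\mathcal Iu&=\inf_hE\sum_j\frac1{D_j(\bt_0)}\Big\{\int_{T_{j-1}}^{T_j}e^{\bb_0^\top\bX}(u^\top\bX-h)\,d\Lambda_0\Big\}^2,\\
u^\top\mathcal I^{\rm exact}u&=\inf_hE\int_0^{T_J}e^{\bb_0^\top\bX}(u^\top\bX-h)^2\,d\Lambda_0,
\end{align*}
where $h$ ranges over bounded functions of time. The first matrix is the efficient information from panel counts, written $-\boldsymbol\Omega$ in \cite{Sun}. The second is the efficient information from exact event times.

\begin{theorem}[Statistical tractability]\label{thm:easy}
For all $p,M\ge2$ and every design in $\cD_{p,M}$, the following hold.
\begin{enumerate}[label=(\alph*)]
\item $cI_p/p\preceq\mathcal I\preceq\mathcal I^{\rm exact}\preceq CI_p/p$.
\item There is an estimator $\check\bb$, which uses neither $b$, $\sigma$, $\Lambda_0$ nor the visit law, such that for $n\ge Cp\log p$,
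\[
\Pr\big\{\|\check\bb-\bb_0\|_\infty^2\le Cp\log p/n\big\}\ge1-1/p .
\]
\end{enumerate}
\end{theorem}

The lower bound assumes the randomized exponential time hypothesis.
\begin{enumerate}[label=(ETH)]
\item For some $\delta>0$, no bounded-error randomized algorithm decides 3-SAT on $v$ variables in time $O(2^{\delta v})$.
\end{enumerate}
Algorithms may be randomized, and they read real inputs digit by digit. A sequence of studies specifies, for each $p$, a sample size $n$, a number $M\ge2$ and a visit law satisfying (A1). We call it \emph{effective} if two requirements hold. First, $n$ and $M$ are at most $2^{o(p)}$ and can be computed in time $2^{o(p)}$. Second, a visit vector truncated to $d$ binary digits can be simulated within total variation distance $2^{-d}$ in time $2^{o(p)}d^{O(1)}$.

\begin{theorem}[Lower bound]\label{thm:lower}
Assume (ETH). For every $\gamma\in(0,1)$ there is $c>0$, depending only on $\gamma$, $s_0$ and the constant in (ETH), with the following property. Take any effective sequence of studies with $nq_M\le cp$, and any algorithm $\hat\bb$ that runs in time $2^{o(p)}$. Then, for infinitely many $p$,
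\[
\sup_{\cD_{p,M}}\;p^{-1}E\|\hat\bb-\bb_0\|_2^2\ \ge\ (1-\gamma)b^2 .
\]
This remains true if the algorithm is given $\cC$, $A$ and $A\sigma$.
\end{theorem}

The estimate $\hat\bb\equiv0$ has risk $b^2$. So, under (P2), the worst-case risk of feasible procedures on $\cD_{p,M}$ falls from nearly $b^2$ to nearly zero as $nq_M/p$ grows from a small constant to a large one. Without a limit on computation, that fall is complete by $n\asymp p\log p$. The gap is at least of order $1/(q_M\log p)$.

The mechanism is as follows. Total counts reveal each $|\beta_{0l}|$ and the vector $A\sigma$. These determine $\bb_0$, but only through a satisfiability problem. Direct evidence on the signs comes from visits that interrupt a cycle of the pattern, and it amounts to $O\{q(\cC)\}$ nats per subject. An exponentially hard problem remains hard until that evidence is of order $p$.

\section{Two Consequences for Maximum Likelihood}\label{sec:mle}

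In the switching designs the likelihood singles out the right signs at a sample size that does not depend on $M$. It follows that the likelihood is hard to maximize on data from the model itself.

\begin{theorem}[Approximate maximization]\label{thm:mle}
Suppose that the visit law satisfies (A1) and $\Pr(T_J=1)\ge s_0$. There is $c_*>0$ such that, for every design in $\cD_{p,M}$ and $n\ge p^5$, the following has probability at least $1-C/p$: all $\bb\in\mathbb R^p$ and nondecreasing $\Lambda$ with
\begin{equation}\label{eq:near}
\ell_n(\bb,\Lambda)\ge\ell_n(\bt_0)-c_*n/p
\end{equation}
satisfy $\sign(\bb)=\sigma$. Suppose further that (ETH) holds and that the sequence of studies with $n=p^5$ and $M=p^3$ is effective. Then no algorithm running in time $2^{o(p)}$ finds a solution of \eqref{eq:near} with probability at least $2/3$ for all designs in $\cD_{p,M}$ and all large $p$.
\end{theorem}

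The second consequence needs no complexity assumption and no growing dimension. Let $p=1$, and give each subject one visit $T$, equal to 1 with probability $1/2$ and uniform on $[1/12,1]$ otherwise. Cut $(0,1]$ into six equal periods. With probability $1/2$, let $X\equiv1/2$. Otherwise, let $X=2$ on one uniformly chosen period and $X=-1$ on the other five. Let $N$ be Poisson given $X$, with $\beta_0=2$ and $\Lambda_0(t)=t$, and let $T$ be independent of $(N,X)$. Here $EX(t)=0$ and $E[X(t)X(t')]\ge1/8$, and the conditions of \cite{Sun} hold as read above.

Their EM algorithm puts masses $\lambda_k$ at the distinct visit times $t_k$. Given the current $\beta$ and masses, it takes the next coefficient to be a root in $\beta'$ of
\begin{equation}\label{eq:em}
U_n(\beta')=\sum_{i,k}\hat E_{ik}\{X_i(t_k)-\bar X(t_k;\beta')\},\qquad
\hat E_{ik}=\frac{N_i(T_i)I(t_k\le T_i)\lambda_ke^{\beta X_i(t_k)}}{\sum_{t_l\le T_i}\lambda_le^{\beta X_i(t_l)}}.
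\end{equation}
Here $\bar X(t;\beta')$ is the mean of $X_i(t)$ over $\{i:T_i\ge t\}$ with weights $e^{\beta'X_i(t)}$.

\begin{theorem}[A trap for EM]\label{thm:em}
In this model, almost surely for all large $n$, every root of \eqref{eq:em} is below $-1/20$, simultaneously for all $\beta\le0$ and all positive masses. Hence EM with exact M-steps, started at any $\beta\le0$ and any positive masses, stays below $-1/20$ from the first iteration on, although $\beta_0=2$.
\end{theorem}

\section{An Application to Visit Schedules}\label{sec:app}

We evaluate the threshold $p/q_M$ of Theorems~\ref{thm:upper} and~\ref{thm:lower} for $M$ common periods. One estimate is used twice. If $\mu$ has density at least $c_1$ on an interval of length $w$, then half of that interval is at distance at least $w/(4M)$ from any $M$ centres. Hence
\begin{equation}\label{eq:quant}
q_M\ge c_1w^3/(32M^2).
\end{equation}

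\emph{Irregular visits.} Let $c_1$ and $w$ be fixed, as under Condition (C9) of \cite{Sun}. Equally spaced centres give $q_M\le1/(s_0M^2)$, so the threshold is $n\asymp pM^2$. Pattern (P6) gives the same order, so their Condition (C10) does not lower it.

\emph{A fixed schedule.} Suppose that all subjects attend at the same $J$ rational times. If $M\le J$, some visit is at distance at least $s_0/2$ from every centre. Then $q_M\ge s_0^2/4$, and order $p$ subjects suffice wherever the periods begin and end. If $M=J+1$, then $q_M=0$, and Theorem~\ref{thm:lower} applies to every effective sequence of sample sizes. Condition (E1) of \cite{Sun} allows exactly $J$ pieces here. One further piece takes the problem from a linear sample size to intractability under (ETH).

\emph{A jittered schedule.} Let visit $j$ be uniform on a window of width $w$, where the $J$ windows are at distance at least $s_0$ from each other and from the origin. For $M>J$, place $\lfloor(M-1)/J\rfloor$ equally spaced centres in each window, and apply \eqref{eq:quant} with $c_1=1/w$. This gives $q_M\asymp w^2/M^2$ and the threshold $n\asymp pM^2/w^2$. Randomizing the appointments thus restores polynomial-time estimation, although in the switching designs it changes the efficient information by at most a constant factor.

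\section{Discussion and Concluding Remarks}\label{sec:disc}

With time-varying covariates, the efficient information can greatly understate the number of subjects that a feasible analysis of panel counts requires. This is compatible with the theorems of \cite{Sun}, which concern a global maximizer for a fixed design. It limits what can be achieved by improving their algorithm, its starting values or the estimating criterion.

The lower bound is a worst-case statement, and particular covariate laws may be much easier. The bounds match with the same $M$ when update times are shared. Subject-specific update times replace $q_M$ by $q_{2M-1}$ in the upper bound, and imposing (C10) multiplies the number of pieces in the lower bound by at most five. Neither change affects the order $pM^2$ for irregular visits. The constants in \eqref{eq:sa} were chosen for the proof, and we have not studied the estimator numerically. Theorem~\ref{thm:em} does not cover the one-step Newton variant of the M-step that \cite{Sun} also propose.

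\appendix
\section{Proofs of the Upper and Lower Bounds}

\subsection{Proof of Theorem~\ref{thm:upper}}

Let $\cF_{i-1}$ be generated by $\cP_1,\dots,\cP_m$, the processes $(N,\bX,\cU)$ of the first $i-1$ pairs, the vectors $\bT_1,\dots,\bT_{i-1}$, and the \emph{unordered} collection $\{\bT_i,\dots,\bT_n\}$. Then $\bb^{(i-1)}$, $\hat\mu_i$, $\psi_i$, $V_i$ and $W_i$ are $\cF_{i-1}$-measurable. Given $\cF_{i-1}$, the vector $\bT_i$ is uniform on that collection, so its conditional visit measure is exactly $\hat\mu_i$. By (A1) it is conditionally independent of the processes of pair $i$. The latter have their conditional law given $\cP_i$, under which the two subjects are exchangeable.

\textbf{Step 1: the conditional moments of $g_i$.}
On a cell $\Gamma=(t',t'']$ of $\cP_i$, put $\phi_i(s)=\int_{[s,t'']}\psi_i\,d\hat\mu_i$. This is nonnegative, because $\psi_i$ is either nonnegative on $\Gamma$ or increasing with integral zero. If $H$ is absolutely continuous with $H(0)=0$, Fubini's theorem gives
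\[
\int_\Gamma\psi_iH\,d\hat\mu_i=H(t')\int_\Gamma\psi_i\,d\hat\mu_i+\int_\Gamma\phi_i\,dH=\int_\Gamma\phi_i\,dH .
\]
The choice $H(t)=t$ shows that $\int_0^1\phi_i(s)\,ds=V_i$. Next take $H(t)=E[N_i(t)\mid\bX_i,\cU_i]$. Since $\bZ_i$ is constant on cells,
\[
E[g_i(\bb)\mid\cF_{i-1}]=\int_0^1\phi_i(s)\,E\big[e^{\bb_0^\top\bX_i(s)}F\{\bb,\bZ_i(s)\}\bigm|\cP_i\big]\,d\Lambda_0(s).
\]
By exchangeability, the inner expectation equals
\[
\tfrac12E\Big[\big(e^{\bb_0^\top\bX_i}+e^{\bb_0^\top\bX_{m+i}}\big)\,\bZ_i\,\{\expit(\bb_0^\top\bZ_i)-\expit(\bb^\top\bZ_i)\}\Bigm|\cP_i\Big],
\]
where all paths are evaluated at $s$ and $\expit(u)=1/(1+e^{-u})$.

For $\bb\in[-K,K]^p$ we have $|\bb^\top\bX|\le K^2$, and $\expit'\ge e^{-2K^2}/4$ on $[-2K^2,2K^2]$. Conditioning first on $(\cU_i,\cU_{m+i})$ and using (A3) gives $E[\bZ_i\bZ_i^\top\mid\cP_i]\succeq2I_p/(Kp)$. With $\Lambda_0'\ge1/K$, we obtain
\begin{equation}\label{eq:drift}
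(\bb_0-\bb)^\top E[g_i(\bb)\mid\cF_{i-1}]\ge\alpha V_i\|\bb-\bb_0\|_2^2 .
\end{equation}
Moreover, $\|g_i(\bb)\|_2^2\le4K^2s_0^{-1}N_i(1)^2\sum_j\psi_i(T_{ij})^2$, so
\begin{equation}\label{eq:noise}
E[\|g_i(\bb)\|_2^2\mid\cF_{i-1}]\le4K^3s_0^{-1}V_i .
\end{equation}

\textbf{Step 2: the recursion.}
Let $d_i=\|\bb^{(i)}-\bb_0\|_2^2$. Projection does not increase the distance to $\bb_0$. Hence \eqref{eq:drift} and \eqref{eq:noise} give
\[
W_i^2E[d_i\mid\cF_{i-1}]\le(W_i^2-2V_iW_i)d_{i-1}+Cp^2V_i\le W_{i-1}^2d_{i-1}+Cp^2V_i .
\]
Since $W_0=1$ and $d_0\le K^2p$, summation yields
\begin{equation}\label{eq:rec}
E[W_m^2d_m]\lesssim p^2EW_m .
\end{equation}

\textbf{Step 3: the size of $W_m$.}
Put $\bar V=EV(\cP_1,\mu)$, which is at least $q_M$ by (A4). Let $k(\cP,\bT)=\sum_j\psi_{\cP,\mu}(T_j)^2\in[0,1/s_0]$ and
\[
W^*=\sum_{i\le m}\frac1{n-i+1}\sum_{l\ge i}k(\cP_i,\bT_l).
\]
Then $EW^*=m\bar V$. Two terms are independent unless they share $i$ or $l$, and at most $n^3$ ordered pairs do so. The weights are at most $2/n$ and $Ek^2\le\bar V/s_0$. Thus $\mathrm{Var}\,W^*\le4n\bar V/s_0$.

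Recentring within cells gives $W_m=1+W^*-R$, where
\[
R=\sum_{i\le m}\frac1{n-i+1}\sum_\Gamma\frac{S_\Gamma^2}{n_\Gamma}\ge0 .
\]
The inner sum runs over the cells of $\cP_i$ other than the first. Here $n_\Gamma$ counts the visits of subjects $i,\dots,n$ in $\Gamma$, $S_\Gamma$ is the sum of $\psi_{\cP_i,\mu}$ over those visits, and $0/0=0$.

Condition on $\cP_i$, write $\bar n_\Gamma=En_\Gamma$, and let $|\Gamma|$ be the length of the cell. Subjects make independent centred contributions to $S_\Gamma$, so
\[
ES_\Gamma^2\le|\Gamma|^2\bar n_\Gamma/s_0,\qquad \mathrm{Var}\,n_\Gamma\le\bar n_\Gamma/s_0,\qquad S_\Gamma^2/n_\Gamma\le|\Gamma|^2n_\Gamma .
\]
Splitting on the event $n_\Gamma\ge\bar n_\Gamma/2$ and applying Chebyshev's inequality to its complement gives $E[S_\Gamma^2/n_\Gamma]\le4|\Gamma|^2/s_0$. Hence $ER\le4/s_0$.

It follows that $EW_m\le1+m\bar V$ and, by the inequalities of Chebyshev and Markov, that $\Pr(W_m<m\bar V/4)\lesssim1/(n\bar V)$. Always $d_m\le4K^2p$, which proves the theorem if $n\bar V<1$. Otherwise \eqref{eq:rec} gives
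\[
Ed_m\le\frac{16E[W_m^2d_m]}{(m\bar V)^2}+4K^2p\Pr(W_m<m\bar V/4)\lesssim\frac{p^2}{n\bar V}\le\frac{p^2}{nq_M}.\tag*{$\square$}
\]

\subsection{Proof of Theorem~\ref{thm:easy}}

Sort the subjects into groups by their observed paths. Group 0 has $\bX\equiv0$. There is one group for each nonzero constant value $a\in\{\pm a_1,\dots,\pm a_p\}$, and one for each coordinate $l$ in the switching arm. There are at most $3p+1$ groups, with probabilities $\pi_g\ge1/(6p)$. The function
\[
r_g(\bb)=E[e^{\bb^\top\bX(t)}\mid g]
\]
equals $1$, $e^{\bb^\top a}$ or $f(\beta_l)$ in the three cases. In particular, it does not depend on $t$.

\begin{lem}\label{lem:id}
There are absolute constants $\epsilon_0,C>0$ such that, for $\bb\in\mathbb R^p$, the inequality $\max_g|\log\{r_g(\bb)/r_g(\bb_0)\}|\le\epsilon\le\epsilon_0$ implies $\sign(\bb)=\sigma$ and $\|\bb-\bb_0\|_\infty\le C\epsilon$.
\end{lem}

\begin{proof}
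The function $\log f$ is even, increases on $[0,\infty)$ and has a positive derivative at $b$. For small $\epsilon_0$, the switching groups therefore give $\|\bb-bx\|_\infty\le C\epsilon$ with $x=\sign(\bb)$. The constant groups then give $b|a_l^\top(x-\sigma)|\le(1+6C)\epsilon<b$ for all $l$. Since $A$ is an integer matrix, $Ax=A\sigma$, and so $x=\sigma$.
\end{proof}

(a) The Cauchy--Schwarz inequality on each visit interval gives $\mathcal I\preceq\mathcal I^{\rm exact}$. Taking $h=0$ and using $A^\top A\preceq36I_p$ gives $\mathcal I^{\rm exact}\preceq CI_p/p$.

For the lower bound, put $\bar T=ET_J\ge s_0$ and $\bar h=\bar T^{-1}E\int_0^{T_J}h(t)\,dt$. Apply the Cauchy--Schwarz inequality to the expectation and the sum over $j$ within each group. The quantity whose infimum defines $u^\top\mathcal Iu$ is then at least
\[
\bar T\sum_g\pi_gr_g(\bb_0)\{u^\top\nabla\log r_g(\bb_0)-\bar h\}^2
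\ge\frac{s_0}3\Big\{\bar h^2+\frac1p\sum_l(\omega\sigma_lu_l-\bar h)^2\Big\}
\ge\frac{s_0\omega^2}{6p}\|u\|_2^2,
\]
where $\omega=f'(b)/f(b)>0$.

(b) Let $\bar N_g$ be the average of $N_i(T_{iJ_i})$ over group $g$. Let $\check\bb$ minimize
\[
\max_g|\log(\bar N_g/\bar N_0)-\log r_g(\bb)|
\]
over $[-K,K]^p$, with $\check\bb=0$ if the criterion is undefined. Given the group memberships, the counts in group $g$ are independent with mean $\bar Tr_g(\bb_0)\asymp1$. They are stochastically smaller than a Poisson variable with mean $e^{6b}$.

For $n\ge Cp\log p$, the inequalities of Chernoff and Bernstein give, with probability at least $1-1/p$, that all groups have at least $n/(12p)$ members and that $\max_g|\bar N_g-\bar Tr_g(\bb_0)|\lesssim(p\log p/n)^{1/2}$. On this event the criterion is of at most that order at $\bb_0$, and hence at $\check\bb$. The triangle inequality and Lemma~\ref{lem:id} finish the proof. \qed

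\subsection{Proof of Theorem~\ref{thm:lower}}

We use two published facts.
\begin{enumerate}[label=(F\arabic*)]
\item \cite{CIKP} Under (ETH) there is $\delta'>0$ such that no bounded-error randomized algorithm decides, in time $O(2^{\delta'v})$, the satisfiability of 3-CNF formulas on $v$ variables that have at most one solution.
\item \cite{IPZ} For each $\eta>0$ there is $D$ such that a 3-CNF formula on $v$ variables can be rewritten, in time $2^{\eta v}v^{O(1)}$, as a disjunction of at most $2^{\eta v}$ 3-CNF formulas on the same variables, each with at most $Dv$ clauses.
\end{enumerate}

Several devices below are borrowed. Forcing Boolean values through a sign ambiguity is familiar from phase retrieval and from \cite{FKKT}. Absorbing a small leak of information into an exponential hardness assumption is standard in cryptography. Recovering bits from weakly predicted parities is the idea of Goldreich and Levin \cite{GoLe}; see \cite{App} for a local version under exponential hardness.

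The first lemma is a routine encoding, in which true and false are written $+1$ and $-1$.

\begin{lem}\label{lem:encode}
Take a 3-CNF formula with $v'$ variables and $m'$ clauses, and prescribe extra copies of its variables, $p_1$ in total. Put $p=v'+5m'+p_1$. In polynomial time one can construct $y\in\{0,2\}^p$ and a $p\times p$ integer matrix $A$, with row and column $\ell_1$ norms at most 6, such that the solutions of $Ax=y$ in $\{\pm1\}^p$ correspond bijectively to the satisfying assignments. The last $p_1$ coordinates of a solution are the prescribed copies.
\end{lem}

\begin{proof}
Repeat literals so that every clause has three, and give each occurrence its own copy of the variable. Link each variable and all its copies in a chain of equations $x-x'=0$. For a clause with literals $\zeta_1,\zeta_2,\zeta_3$, add two new variables $u,u'$ and the equation
\[
\zeta_1+\zeta_2+\zeta_3-u-2u'=2 .
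\]
It has exactly one solution $(u,u')\in\{\pm1\}^2$ if some literal is true, and none otherwise. There are fewer than $p$ equations, and we complete $A$ and $y$ with zeros.
\end{proof}

The second lemma shows that the data can nearly be simulated without knowing the solution. Given $(\cC,A,y)$, define a law $Q$ for one subject as follows. Draw the arm, $(l,\varepsilon,s)$, the covariate and the visits as in the switching design. Then draw the counts from a homogeneous Poisson process with rate $1$, $e^{\varepsilon by_l}$ or $f(b)$, according to the arm.

\begin{lem}\label{lem:leak}
Let $P$ be the law of one subject's data under the design $(\cC,A,\sigma)$, and let $y=A\sigma$. Then $\KL(P\|Q)\le C_1q(\cC)$, where $C_1$ depends only on $s_0$.
\end{lem}

\begin{proof}
Condition on the arm, $(l,\varepsilon,s)$ and the visits. The laws agree in the first two arms. In the switching arm, put
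\[
H(t)=\int_0^t\{\exp(\varepsilon b\sigma_lz_{\kappa(u)+s})-f(b)\}\,du .
\]
By \eqref{eq:balance}, $H$ vanishes on $\cC$. It is Lipschitz with an absolute constant, so $|H(t)|\lesssim\dist(t,\cC)$. The $j$th count has mean $f(b)(T_j-T_{j-1})\ge s_0$ under $Q$, and its mean under $P$ differs from this by $H(T_j)-H(T_{j-1})$. The divergence between Poisson laws with means $a$ and $a'$ is at most $(a-a')^2/a'$. Hence the conditional divergence is at most $4s_0^{-1}\sum_jH(T_j)^2$. Taking expectations proves the lemma.
\end{proof}

Suppose that the conclusion of the theorem fails. Then $\hat\bb$ has risk at most $(1-\gamma)b^2$ on all of $\cD_{p,M}$ for all large $p$. We may take $\gamma$ rational. Fix a rational $\eta\in(0,1)$ with $\eta\le\delta'/6$, take $D$ from (F2), and fix an integer $k$ with
\begin{equation}\label{eq:k}
(1+64/\gamma^2)^{16/(\gamma k)}\le2^\eta .
\end{equation}
Let $\Phi$ be a 3-CNF formula with $v$ variables, at most $Dv$ clauses and exactly one solution $x^*$, where $v$ is large. We guess $x^*$ in a bounded number of rounds. A round takes place while more than $\eta v$ variables have no guessed value.

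\textbf{Step 1: the matrix.}
Choose $B=\lfloor\eta v/k\rfloor$ disjoint blocks of $k$ unguessed variables. For each block and each subset $S$ of it, add a variable equal to $\chi_S(x)=\prod_{r\in S}x_r$. Each costs at most four clauses, because it is either the constant 1 or the product of an earlier parity and one variable. The enlarged formula still has exactly one solution.

Apply Lemma~\ref{lem:encode} with $R$ extra copies of every parity variable, so that $p_1=RB2^k$. Since $B\ge\eta v/(2k)$, a constant $R$ ensures that $p-p_1\le\gamma p/4$. Then $v\le p\le C_2v$, where $C_2$ depends only on $\gamma$ and $\eta$. Let $\sigma$ be the unique solution of $Ax=y$. Take $n$, $M$ and the visit law belonging to this $p$.

\textbf{Step 2: the centres.}
Simulate $n^2$ visit vectors, with empirical visit measure $\hat\mu$ and corresponding criterion $\hat q$. Let $\cC$ minimize $\hat q$ over subsets of $\{0,1/n,\dots,1\}$ that contain 0 and have between 2 and $M$ points. The criterion is additive over consecutive centres, so dynamic programming finds $\cC$ in time polynomial in $n$ and $M$.

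For any centres $\cC'$, the function $\dist(t,\cC')^2$ vanishes at 0 and is 2-Lipschitz. Hence
\[
E\sup_{\cC'}|\hat q(\cC')-q(\cC')|\le2\int_0^1E\big|\hat\mu(t,1]-\mu(t,1]\big|\,dt\le\frac2{s_0n}.
\]
Rounding centres to the grid changes $q$ by at most $2/(s_0n)$. Thus $E\{q(\cC)-q_M\}\le6/(s_0n)$, and with probability at least $1/2$,
\begin{equation}\label{eq:centres}
nq(\cC)\le cp+12/s_0 .
\end{equation}
Condition on such a $\cC$.

\textbf{Step 3: what the estimator yields on real data.}
Let the data have the law $P^n$ of the design $(\cC,A,\sigma)$. Truncate the coordinates of $\hat\bb$ to $[-b,b]$, which does not increase the risk. Draw signs $\hat\sigma_l$ with conditional means $\hat\beta_l/b$. Expanding the squared error gives $p^{-1}E\sum_l\hat\sigma_l\sigma_l\ge\gamma/2$. The average of $\hat\sigma_l\sigma_l$ over the last $p_1$ coordinates therefore has expectation at least $\gamma/4$.

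For each block, let $\xi_S\in[-1,1]$ be the average of $\hat\sigma_l$ over the $R$ extra copies of $\chi_S$. For an assignment $x\in\{\pm1\}^k$ of the block, put
\[
\Xi(x)=2^{-k}\sum_S\xi_S\chi_S(x)\le1 .
\]
Parseval's identity gives $\sum_x\Xi(x)^2\le1$. So the list $\{x:\Xi(x)\ge\gamma/8\}$ has at most $64/\gamma^2$ members.

The average over blocks of $\Xi$ at the true assignment is the average of $\hat\sigma_l\sigma_l$ just considered. Hence the expected fraction of blocks whose list contains the true assignment is at least $\gamma/8$. Let $\mathcal E$ be the event that this fraction is at least $\gamma/16$. Then $P^n(\mathcal E)\ge\gamma/16$, where probabilities include all internal randomization.

\textbf{Step 4: simulated data.}
The reduction runs Step 3 on data drawn from $Q^n$, which requires only $(\cC,A,y)$. The data processing inequality gives
\[
P^n(\mathcal E)\log\{1/Q^n(\mathcal E)\}\le n\KL(P\|Q)+\log2 .
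\]
By Lemma~\ref{lem:leak} and \eqref{eq:centres},
\[
Q^n(\mathcal E)\ge c'\exp(-16C_1C_2cv/\gamma),
\]
where $c'>0$ does not depend on $v$.

For each block, the reduction now chooses uniformly among the members of its list and the option of leaving the block unguessed. On $\mathcal E$, with probability at least $(1+64/\gamma^2)^{-B}$, it picks the true assignment wherever that is listed and skips all other blocks. Such a successful round guesses at least $\gamma Bk/16$ new variables, all correctly.

\textbf{Step 5: conclusion.}
At most $16v/(\gamma Bk)\le32/(\gamma\eta)$ successful rounds leave at most $\eta v$ variables unguessed. We allow no more rounds than this, and then guess the remaining variables at random. Choose $c$ so that
\[
\exp\{512C_1C_2c/(\gamma^2\eta)\}\le2^\eta .
\]
With \eqref{eq:k}, one run of the procedure outputs $x^*$ with probability at least a constant times $2^{-3\eta v}$.

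Finite precision does not affect this bound. Carry out all simulations to $d=\lceil2^{\eta'v}\rceil$ digits, and stop the estimator after $d$ steps. For any fixed $\eta'>0$ and large $v$, this exceeds its running time, and hence the number of digits it can read. The total variation error is at most $2^{o(v)-d}$, which is negligible. By effectiveness, one run takes time $O(2^{\eta v})$ if $\eta'$ is small enough.

Finally, take any 3-CNF formula with at most one solution and apply (F2). If the formula is satisfiable, one of the resulting formulas has exactly one solution. Run the procedure a large constant times $2^{3\eta v}$ times on each of them, and accept if some output satisfies the formula. This decides satisfiability with bounded error in time $2^{5\eta v}v^{O(1)}$, contradicting (F1). \qed

\section{Proofs of the Results on Maximum Likelihood}

\subsection{Proof of Theorem~\ref{thm:mle}}

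There are at most $15p$ covariate paths $x$, each with probability $\pi_x\ge1/(36p)$. For $t\in(0,1]$, put
\[
G_x(t)=\frac1n\sum_{i:\bX_i=x}\sum_jI(T_{i(j-1)}<t\le T_{ij})\frac{\Delta N_{ij}}{D_{ij}(\bt_0)},\qquad
H_x(t)=\frac1n\sum_{i:\bX_i=x}I(t\le T_{iJ_i}).
\]
Both have mean $\pi_x\Pr(T_J\ge t)\ge s_0\pi_x$. Each is a sum of at most $1/s_0$ empirical means indexed by VC classes of bounded index. Since $D_{ij}(\bt_0)\asymp1$, the envelopes have second moment $O(\pi_x)$.

For such a class, the expected squared supremum of the centred empirical mean is at most a constant times the second moment of the envelope divided by $n$ \cite[Theorem 2.14.1]{VW}. Let $\epsilon=c_*/p$. By Markov's inequality and a union bound, all the $G_x(t)$ and $H_x(t)$ are within a factor $e^{\pm\epsilon}$ of their means with probability at least $1-Cp^2/(n\epsilon^2)\ge1-C'/p$. We work on this event.

For the groups of Lemma~\ref{lem:id}, define
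\[
G_g(\bt)=\frac1n\sum_{i\in g}\sum_j\Delta N_{ij}\frac{D_{ij}(\bt)}{D_{ij}(\bt_0)},\qquad
H_g(\bt)=\frac1n\sum_{i\in g}\sum_jD_{ij}(\bt).
\]
These equal $\sum_{x\in g}\int e^{\bb^\top x}G_x\,d\Lambda$ and $\sum_{x\in g}\int e^{\bb^\top x}H_x\,d\Lambda$. For every $\bt$, both are therefore within a factor $e^{\pm\epsilon}$ of $\pi_gr_g(\bb)\int\Pr(T_J\ge t)\,d\Lambda(t)$.

Put $y_g=H_g(\bt)/G_g(\bt_0)$. Jensen's inequality within each group gives
\begin{align*}
\frac{\ell_n(\bt)-\ell_n(\bt_0)}n
&\le\sum_g\Big\{G_g(\bt_0)\log\frac{G_g(\bt)}{G_g(\bt_0)}-H_g(\bt)+H_g(\bt_0)\Big\}\\
&\le C\epsilon-\sum_gG_g(\bt_0)(y_g-1-\log y_g).
\end{align*}
All terms of the last sum are nonnegative, and $G_g(\bt_0)\gtrsim1/p$. So \eqref{eq:near} implies $y_g-1-\log y_g\lesssim c_*$ for every $g$. Also, $\log\{r_g(\bb)/r_g(\bb_0)\}$ is within $4\epsilon$ of $\log(y_g/y_0)$. For small $c_*$, Lemma~\ref{lem:id} gives $\sign(\bb)=\sigma$.

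For the second assertion, such an algorithm would recover $\sigma$ with probability at least $3/5$ for large $p$. The estimate $(b/5)\sign(\bb)$ would then have risk at most
\[
b^2\Big\{\frac35\Big(\frac45\Big)^2+\frac25\Big(\frac65\Big)^2\Big\}=\frac{24}{25}b^2 .
\]
Since $nq_M\le n/(s_0M^2)=1/(s_0p)$, this contradicts Theorem~\ref{thm:lower} with $\gamma=1/50$. \qed

\subsection{Proof of Theorem~\ref{thm:em}}

Let $X^{[r]}$ be the value of $X$ on period $r$. Among subjects with a nonconstant path,
\[
E[X^{[r]}e^{2X(t)}]=
\begin{cases}
(2e^4-5e^{-2})/6,&t\text{ in period }r,\\
(-e^4-2e^{-2})/6,&\text{otherwise}.
\end{cases}
\]
Integrate over $(0,T]$, of which a length at most $1/6$ lies in period $r$, and add the contribution of the constant path. For every $r$,
\[
E[N(T)X^{[r]}\mid T]\le h(T):=\frac{eT}4+\frac{e^4}{12}\Big(\frac12-T\Big).
\]
Since $ET=37/48$, we have $Eh(T)<-0.7$. Also $EN(T)=ET\{e+(e^4+5e^{-2})/6\}/2<5$.

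For positive masses, let $w_r(t)$ be the fraction of the mass in $(0,t]$ that lies in period $r$. Extend it as a constant to the left of the smallest visit time. Then $\sum_rw_r=1$, and each $w_r$ is first nondecreasing and then nonincreasing. Hence each is a mixture of indicators of intervals. Uniformly over the masses,
\[
\big|(\mathbb P_n-\mathbf P)N(T)X^{[r]}w_r(T)\big|\le\sup_{\text{intervals }\Gamma}\big|(\mathbb P_n-\mathbf P)N(T)X^{[r]}I(T\in\Gamma)\big|\to0
\]
almost surely, by the Glivenko--Cantelli theorem. Here $\mathbb P_n$ and $\mathbf P$ are the empirical and true measures.

An exponentially tilted mean is nondecreasing in the tilt. So, uniformly over $\beta\le0$ and the masses,
\[
\frac1n\sum_{i,k}\hat E_{ik}X_i(t_k)\le\mathbb P_n\sum_rN(T)X^{[r]}w_r(T)\le-0.7+o(1).
\]
Next, $\sup_t|\bar X(t;0)|\to0$ almost surely, because $EX(t)=0$, $T$ is independent of $X$, and $\Pr(T\ge t)\ge1/2$. The derivative of $\bar X(t;\beta')$ in $\beta'$ is the variance of a law on $[-1,2]$, so it lies in $[0,9/4]$. Since $\sum_k\hat E_{ik}=N_i(T_i)$,
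\[
\frac1nU_n(-1/20)\le-0.7+5\cdot\frac94\cdot\frac1{20}+o(1)<0
\]
for all large $n$. The function $U_n$ is nonincreasing, so all its roots are below $-1/20$.

The EM update of $\lambda_k$ is a positive multiple of $\sum_i\hat E_{ik}$. This sum is positive once some subject with $T_i=1$ has an event. The masses therefore stay positive, and induction proves the statement on the iterates. \qed

\end{document}
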